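# A short proof of the feasibility bound for cascaded removal of any number of constraints from fully-supported scenario programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romao, Margellos and Papachristodoulou (2023) bounded the violation probability of a fully-supported convex scenario program from which an arbitrary number of support constraints is discarded in a cascade. We give a short, self-contained proof of their bound. The probability that a new scenario is satisfied at every stage, multiplied by a suitable ratio of uniform order statistics, has an exact beta distribution. The bound follows because the ratio is at most one, and no compression set has to be enlarged. We assume i.i.d. scenarios, unique solutions, and a final partial removal that depends only on the current support scenarios, as it does for an ordering fixed in advance. An example shows that the bound can fail if the ordering is chosen by inspecting the whole sample.

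*Keywords:* Scenario approach; Sampling-and-discarding; Violation probability; Order statistics

## 1. Introduction

The scenario approach replaces an uncertain constraint by finitely many sampled ones, and bounds the probability that the resulting decision violates a new sample (Calafiore & Campi, 2005; Campi & Garatti, 2008). Discarding some samples lowers the cost at the price of a weaker guarantee. For general removal rules, the bounds of Calafiore (2010) and Campi and Garatti (2011) consist of a binomial tail multiplied by a combinatorial factor.

Romao et al. (2022) eliminated that factor for a scheme that repeatedly discards the entire support set. In the fully-supported case, the number $r$ of removed scenarios is then a multiple of the dimension $d$. The main theorem of Romao et al. (2023) allows any $r$ by ending with a partial removal. Its difficulty is that the last two support sets may overlap, so the number of scenarios that determine the cascade is random. The original proof adds filler scenarios until this number is constant, and then proves that the enlarged set is the unique compression set of a specially designed mapping.

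The closest work to ours is Calafiore (2026a). It gives a moment identity for decisions determined by a random number of samples (Theorem 4.1), and a binomial tail bound when that number is bounded (Corollary 4.6). Sequential removals are studied in the same framework in Calafiore (2026b). Combining these ideas is the shortest earlier route to the theorem that we know. It too enlarges the determining set, this time with auxiliary random marks.

In this paper we show that the enlargement can be omitted. The moment identity involves unknown probabilities that sum to one, and multiplication by a ratio of order statistics gives them all the same coefficient. This proves the theorem of Romao et al. (2023) for every $r$, under the same assumptions on the program and for any ordering of the scenarios fixed in advance. To our knowledge the multiplier is new in this setting. The other ingredients are known, and we both credit and prove them. We also show that the theorem becomes false if the ordering may depend arbitrarily on the sample.

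Section 2 fixes the setting and Section 3 describes the removal scheme. Section 4 illustrates the idea and states the result. Section 5 compares the proof with earlier ones and gives the example on orderings, and Section 6 concludes. The complete proof of the theorem is in the Appendix.

## 2. Background on scenario programs

Let $\delta_1,\delta_2,\dots$ be i.i.d. scenarios with distribution $\mathbb P$ on $\Delta$. Write $S=(\delta_1,\dots,\delta_m)$ and $[m]=\{1,\dots,m\}$. For a finite index set $J$, let $z(J)$ be the solution of

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad c^\top x\qquad\text{subject to}\quad g(x,\delta_i)\le 0,\quad i\in J. \tag{1}
$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex with non-empty interior, and $g$ is convex in $x$ and measurable in $\delta$. For every finite $J$, program (1) has a unique solution.

As usual, solutions are taken to be measurable functions of the scenarios. We use Assumption 1 only through the following property:

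$$
J\subset J'\ \text{ and }\ z(J)\text{ satisfies the constraints in }J'\setminus J\quad\Longrightarrow\quad z(J')=z(J). \tag{2}
$$

It holds because $z(J)$ is then feasible for $J'$ and optimal over a larger feasible set. It remains true if uniqueness is enforced by a fixed tie-break rule.

**Definition 1** (*Violation probability*). For $x\in\mathcal X$, let $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$.

**Definition 2** (*Support set*). The support set of (1) is $\operatorname{supp}(J)=\{i\in J:z(J\setminus\{i\})\ne z(J)\}$.

**Assumption 2** (*Full support*). For every $n\ge d$, we have $|\operatorname{supp}([n])|=d$ with probability one.

This is what Definition 3 and Assumption 2 of Romao et al. (2023) require of the first program in the cascade. There are countably many finite index sets, so with probability one $|\operatorname{supp}(J)|=d$ for all finite $J$ with $|J|\ge d$ at once. We work on this event throughout.

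## 3. Removing scenarios in a cascade

Fix an integer $r\ge0$ and write $r=q_1d+q_2$ with $0\le q_2<d$. Put

$$
\ell=\lceil r/d\rceil,\qquad \lceil r\rceil_d=\ell d,\qquad K=\lceil r\rceil_d+d .
$$

The scheme can be run on any finite index set $T$ with $|T|\ge K$. Start from $J_0=T$, and for $j<q_1$ let $J_{j+1}=J_j\setminus\operatorname{supp}(J_j)$. If $q_2>0$, obtain $J_{q_1+1}$ from $J_{q_1}$ by discarding $q_2$ elements of $\operatorname{supp}(J_{q_1})$. This produces sets $J_0,\dots,J_\ell$, each of size at least $|T|-r\ge d$. Define

$$
x_j(T)=z(J_j),\qquad I(T)=\bigcup_{j=0}^{\ell}\operatorname{supp}(J_j),\qquad\text{so that}\quad |I(T)|\le K. \tag{3}
$$

The final decision is $x^\star(S)=x_\ell([m])$. It remains to specify the partial removal.

**Assumption 3.** The $q_2$ scenarios are selected by a fixed measurable rule whose only input is the list of the $d$ support scenarios of $J_{q_1}$, in the order in which they were drawn.

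Romao et al. (2023) discard the $q_2$ support scenarios that come first in an ordering $\sigma$. Assumption 3 covers the order of drawing, as well as any fixed measurable total order on $\Delta$. A numbering chosen independently of the scenario values reduces to the order of drawing by renumbering the sample. The original proof also holds $\sigma$ fixed as the sample varies, treating it as an order on $\Delta$ (see its footnote 2). Section 5.2 shows that a restriction of this kind is necessary.

## 4. Feasibility for an arbitrary number of removals

Let $\kappa=|I([m])|$, and let

$$
A=\mathbb P\{\delta:\ g(x_j([m]),\delta)\le0\ \text{ for all } j=0,\dots,\ell\}.
$$

Both are functions of $S$, and $A\le 1-V(x^\star(S))$. Let $U_1>\dots>U_m$ be the ordered values of $m$ independent uniform variables on $(0,1)$, independent of the scenarios. The symbols $\Pr$ and $\mathbb E$ refer to all these variables jointly.

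### 4.1. A motivating example

Take $d=2$ and $r=1$, so that $K=4$. Then $\kappa=3$ if the two support sets overlap, and $\kappa=4$ otherwise. The counting argument in the Appendix gives

$$
\mathbb E[A^n\mathbf 1_{\{\kappa=3\}}]=p_n\,\mathbb E[U_3^n],\qquad 
\mathbb E[A^n\mathbf 1_{\{\kappa=4\}}]=(1-p_n)\,\mathbb E[U_4^n],
$$

where $p_n$ is the unknown probability of an overlap with $m+n$ scenarios.

Now multiply $A$ by $U_4/U_3$ when $\kappa=3$, and leave it unchanged otherwise. This turns the first right-hand side into $p_n\mathbb E[U_4^n]$, so $p_n$ cancels in the sum. The modified variable is at most $A$, and it has the moments of $U_4$. The general proof is the same computation.

### 4.2. Main result

**Theorem 1** (Romao et al., 2023, Theorem 3). *Let $r\ge0$, $m\ge K=\lceil r\rceil_d+d$ and $\epsilon\in(0,1)$. Under Assumptions 1–3,*

$$
\mathbb P^m\{S:V(x^\star(S))>\epsilon\}\le\sum_{i=0}^{\lceil r\rceil_d+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{4}
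$$

*More precisely, the variable $W=A\,U_K/U_\kappa$, which is at most $1-V(x^\star(S))$, has the same distribution as $U_K$.*

The first assertion is the published theorem, and the second is the identity from which we derive it. The proof has two steps, given in the Appendix. The first determines when additional scenarios leave the cascade unchanged, and the second computes the moments of $W$.

**Remark 1.** The published sum starts at $i=1$. This is a misprint, since the proof and Section 5.2 of that paper use $i=0$. With $i=1$, the right-hand side would tend to zero as $\epsilon\to0$, while the left-hand side tends to one whenever $V(x^\star(S))>0$ almost surely. Also, $\lceil r\rceil_d$ is described there as a multiple "greater than" $r$. We allow equality, which gives the stronger statement and includes the bound of Romao et al. (2022) for fully-supported programs.

## 5. Comparison and an example

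### 5.1. Comparison with earlier proofs

The proof in Romao et al. (2023) builds one set-valued mapping for the complete removals and another for the partial removal, and then combines them. It establishes existence and uniqueness of a compression set containing filler scenarios. It also relies on the compression analysis of Romao et al. (2022) and on Theorem 3 of Margellos et al. (2015). None of these constructions or results is used here.

The route through Calafiore (2026a) has four parts:

1. Check that the cascade is unaffected by scenarios that satisfy all its stages.
2. Derive the moment identity.
3. Deduce a beta law when the determining set has constant size.
4. Reduce to that case by marking the observations, padding the determining set, shrinking the acceptance set, and checking the structural conditions again for the new scheme.

We keep the first two parts and replace the last two by the computation (A.3). Identifying a distribution from its moments, an idea used for scenario programs by Campi and Garatti (2008), is common to both routes.

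Support sets of random size can also be handled without padding by the wait-and-judge method (Campi & Garatti, 2018). That method passes through a generalized moment problem and its dual, neither of which is needed here.

### 5.2. An ordering that depends on the whole sample

Romao et al. (2023) state that their bound holds for any choice of $\sigma$. The following example, which plays no part in the proof of Theorem 1, shows that this cannot include every choice made after seeing the data.

**Proposition 2.** *Let $d=2$ and $r=1$. There is a program satisfying Assumptions 1 and 2 such that, for each $m\ge4$, some ordering depending on all of $S$ makes (4) false for every $\epsilon<1/(2m^8)$.*

**Proof.** Let $\delta=2\pi\nu+\theta$, where $\theta$ is uniform on $[0,2\pi)$ and $\nu$ is independent of $\theta$, with $\Pr\{\nu=j\}=2^{-j-1}$ for $j\ge0$. Take $\mathcal X=[0,\infty)\times[-1,\infty)$, $c=(1,1)$ and

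$$
g(x,\delta)=\max\{\delta-x_1,\ x_1^2-\cos(x_1-\delta)-x_2\},
$$

which is convex in $x$. Let $\pi\rho_{ij}$ be the distance on the circle between $\theta_i+\pi$ and $\theta_j$. Then $\rho_{ij}=\rho_{ji}$ and $\rho_{ii}=1$, and for $i\neq j$ the variable $\rho_{ij}$ is uniform on $[0,1]$ given $\theta_i$.

The function $t\mapsto t+t^2-\cos(t-\delta)$ is strictly increasing on $[0,\infty)$. For non-empty $J$, the unique solution is therefore

$$
z(J)=\big(\delta_a,\ \delta_a^2+\cos(\pi\rho_{ab})\big),
$$

where $a\in J$ maximizes $\delta_a$ and $b\in J$ minimizes $\rho_{ab}$. Also $z(\emptyset)=(0,-1)$. If $|J|\ge2$, then $a$ and $b$ are almost surely unique and distinct, and they form the support set. Thus Assumptions 1 and 2 hold.

A new scenario is violated if $\nu>\nu_a$, or if $\theta$ is closer to $\theta_a+\pi$ than $\theta_b$ is. Hence

$$
V(z(J))\ge\max\{2^{-\nu_a-1},\ \rho_{ab}\}. \tag{5}
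$$

Now let $J=[m]$, and rank first whichever of $a,b$ gives the larger violation probability when discarded. If $V(x^\star(S))\le\epsilon$, then both possible removals give violation probability at most $\epsilon$. We apply (5) to each.

* Discarding $b$ gives a support set $\{a,b'\}$ with $\rho_{ab}\le\rho_{ab'}\le\epsilon$ and $2^{-\nu_a-1}\le\epsilon$.
* Discarding $a$ gives a support set $\{a',e\}$, not containing $a$, with $\rho_{a'e}\le\epsilon$ and $2^{-\nu_{a'}-1}\le\epsilon$.

Since $\rho_{bb'}\ge1-2\epsilon>\epsilon$, we have $\{a',e\}\ne\{b,b'\}$. So $\{a,b\}$, $\{a,b'\}$ and $\{a',e\}$ are three distinct edges forming a forest on $[m]$, with $\rho\le\epsilon$ on each edge. For a fixed forest this has probability $\epsilon^3$, as one sees by integrating out leaves, and there are at most $m^6$ such forests.

In addition, two distinct indices satisfy $2^{-\nu_i-1}\le\epsilon$. This event has probability at most $\binom m2(2\epsilon)^2$ and is independent of the angles. Consequently,

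$$
\mathbb P^m\{V(x^\star(S))\le\epsilon\}\le 2m^8\epsilon^5<\epsilon^4 .
$$

But (4), with $K=4$, would make this probability at least $\sum_{i=4}^m\binom mi\epsilon^i(1-\epsilon)^{m-i}\ge\epsilon^4$. ∎

## 6. Conclusion

For fully-supported programs under Assumptions 1–3, the bound for an arbitrary number of cascaded removals follows from a stability property of support sets and one moment computation. A ratio of order statistics absorbs the random overlap between the last two support sets. The bound holds for orderings fixed in advance, but it can fail when the partial removal is chosen using the entire sample.

## Appendix. Proof of Theorem 1

### Step 1: Adding scenarios to the cascade

The first lemma is a standard property of support sets; compare Calafiore (2026a, Proposition 5.2). The second compares two runs stage by stage, as in the proof of Calafiore (2026b, Proposition 5).

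**Lemma 3.** *Let $J\subset J'$ with $|J|\ge d$. The following are equivalent, and they imply $\operatorname{supp}(J)=\operatorname{supp}(J')$:*

*(a) $z(J)$ satisfies the constraints in $J'\setminus J$;*

*(b) $\operatorname{supp}(J')\subset J$.*

**Proof.** Assume (a), so that $z(J')=z(J)$ by (2). If $i\in J'\setminus\operatorname{supp}(J)$, then $z(J\setminus\{i\})=z(J)$ satisfies all constraints in $J'$. By (2) again, $z(J'\setminus\{i\})=z(J)=z(J')$. Thus $\operatorname{supp}(J')\subset\operatorname{supp}(J)$. Both sets have $d$ elements, so they are equal, and (b) follows.

Assume (b), and delete the elements of $J'\setminus J$ one at a time. Deleting a non-support index preserves the solution, and hence, by the first part, the support set. The next index to be deleted is therefore again outside the support set. At the end we obtain $z(J)=z(J')$, which gives (a). ∎

**Lemma 4.** *Let $T\subset T'$ with $|T|\ge K$. The following are equivalent, and they imply $I(T)=I(T')$:*

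*(a) each of $x_0(T),\dots,x_\ell(T)$ satisfies the constraints in $T'\setminus T$;*

*(b) $I(T')\subset T$.*

**Proof.** Assume either condition, and let $J_j$ and $J_j'$ be the index sets of the two runs. Suppose that $J_j'=J_j\cup(T'\setminus T)$, as is true for $j=0$. Then (a) or (b) gives the corresponding condition of Lemma 3 for the pair $J_j\subset J_j'$. Hence both conditions of that lemma hold, and $\operatorname{supp}(J_j)=\operatorname{supp}(J_j')$.

If $j<\ell$, the two runs now discard the same indices, by Assumption 3 when the removal is partial. The supposition therefore holds for $j+1$. Collecting the conclusions for $j=0,\dots,\ell$ gives (a), (b) and $I(T)=I(T')$. ∎

### Step 2: Computing the moments of $W$

Fix $n\ge1$ and put $N=m+n$. For $1\le k\le K$, let

$$
\mu_k=\binom mk\Big/\binom Nk .
$$

This is the fraction of the $m$-subsets of $[N]$ that contain a given $k$-subset.

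*The cascade.* For an $m$-subset $T$ of $[N]$, Lemma 4 shows that the following two events coincide:

* $|I(T)|=k$, and all the solutions $x_j(T)$ satisfy the $n$ constraints in $[N]\setminus T$;
* $|I([N])|=k$ and $I([N])\subset T$.

The scenarios in $T$, listed in order, are distributed as $S$ and are independent of the other $n$. So the first event has probability $\mathbb E[A^n\mathbf 1_{\{\kappa=k\}}]$, whatever $T$ is. Averaging over $T$ gives

$$
\mathbb E[A^n\mathbf 1_{\{\kappa=k\}}]=\mu_k\Pr\{|I([N])|=k\}. \tag{A.1}
$$

This is the identity of Calafiore (2026a, Theorem 4.1), derived here for the cascade.

*The order statistics.* The moment $\mathbb E[U_k^n]$ is the probability that $n$ further uniform variables all fall below $U_k$. Equivalently, the $k$ largest of all $N$ variables are among the first $m$, which has probability $\mu_k$. Given $U_k$, the $m-k$ smaller values are distributed as an ordered uniform sample on $(0,U_k)$. Hence $U_K/U_k$ is independent of $U_k$, a classical fact (Malmquist, 1950). It follows that

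$$
\mathbb E[U_k^n]=\mu_k,\qquad \mathbb E[(U_K/U_k)^n]=\mu_K/\mu_k . \tag{A.2}
$$

*The product.* The order statistics are independent of $(A,\kappa)$. By (3), both $\kappa$ and $|I([N])|$ lie in $\{1,\dots,K\}$. Therefore (A.1) and (A.2) give

$$
\mathbb E[W^n]=\sum_{k=1}^K\frac{\mu_K}{\mu_k}\,\mathbb E[A^n\mathbf 1_{\{\kappa=k\}}]
=\mu_K\sum_{k=1}^K\Pr\{|I([N])|=k\}=\mathbb E[U_K^n]. \tag{A.3}
$$

This holds for every $n\ge1$. By the Weierstrass approximation theorem, a distribution on $[0,1]$ is determined by its moments, so $W$ has the distribution of $U_K$.

Finally, $\kappa\le K$ gives $W\le A\le1-V(x^\star(S))$, and so

$$
\mathbb P^m\{V(x^\star(S))>\epsilon\}\le\Pr\{W<1-\epsilon\}=\Pr\{U_K<1-\epsilon\}.
$$

The last event says that fewer than $K$ of the $m$ uniform variables lie in $[1-\epsilon,1)$. Its probability is the right-hand side of (4). ∎
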